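\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\var{\operatorname{var}}
\def\cov{\operatorname{cov}}
\def\tO{\widetilde O}

\begin{document}

\title{\Large The semiparametric Box--Cox model with many weak covariates: inconsistency of the profile binomial likelihood and a sharp lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
When the error distribution in the Box--Cox model is unknown, the power $\lambda$ is identified only through the effect of the covariates. We ask how weak this effect may be. Suppose that there are $p$ standardized sub-Gaussian covariates, that the coefficient vector has norm $r$, and that the response is bounded away from zero and infinity. For a Lipschitz error density, we find the limit of the maximum profile binomial likelihood estimator of Li et al.\ (2021) as $p\to\infty$, $p/n\to0$, and $r\to0$. For each baseline distribution of the response and all but finitely many true powers, the estimator is consistent if and only if $nr^2/p\to\infty$. When $nr^2/p\to0$, it selects the power that makes the response most nearly logistic, in an explicit sense, whichever power is true. We also show that the minimax rate for $\lambda$ is $\min\{1,\,1/(r\sqrt n)+\sqrt p/(nr^2)\}$, provided that $p/n$ and $r\|X\|$ are bounded by small constants. The lower bound holds at every sufficiently smooth baseline. It is attained by a cross-fitted estimator that requires no error density.

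\medskip
\noindent\textsc{Keywords}: Binomial likelihood; Box--Cox transformation; inconsistency; minimax lower bound; U-processes; weak identification

\section{Introduction}

The model of Box and Cox (1964) links a positive response to covariates through a power transformation. For independent and identically distributed pairs $(Y_i,X_i)$, $i=1,\ldots,n$, with $X_i\in\RR^p$, it states that
\begin{equation}\label{model}
Y_i^{(\lambda)}=\gamma+X_i^T\beta+\epsilon_i .
\end{equation}
Here $y^{(\lambda)}=(y^\lambda-1)/\lambda$, $y^{(0)}=\log y$, and $\epsilon_i$ is independent of $X_i$. If the errors are taken to be normal, as in Box and Cox (1964) and much of Bickel and Doksum (1981), the shape of the response distribution already carries information about $\lambda$. The semiparametric model leaves the error distribution free, and this information is lost: when $\beta=0$, every power fits equally well.

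Foster et al.\ (2001) and Li et al.\ (2021) proposed estimators for the semiparametric model. The latter authors introduced the maximum profile binomial likelihood estimator $\widehat\lambda$, gave a root-$n$ normal limit for it, and stressed that its construction does not refer to the normal distribution. Their theory keeps $p$ and the true parameter $(\lambda_0,\beta_0)$ fixed. This leaves two questions. First, how weak may the signal be, relative to the number of covariates, before $\widehat\lambda$ fails? Second, can another estimator go further?

We study both questions for bounded responses and standardized sub-Gaussian covariates. Write $r=\|\beta_0\|$. For the first question, let the error density be Lipschitz and let $p\to\infty$, $p/n\to0$, and $r\to0$. We show that $\widehat\lambda$ asymptotically maximizes the sum of a signal term of order $r^2$ and an overfitting term of order $p/n$. The overfitting term measures how close $Y^{(\lambda)}$ is to a logistic variable. The binomial likelihood thus has an implicit reference distribution, and, apart from finitely many true powers, it is consistent exactly when $nr^2/p\to\infty$.

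For the second question, put
\begin{equation}\label{rate}
\rho=\frac1{r\sqrt n}+\frac{\sqrt p}{nr^2}.
\end{equation}
For a smooth error density, $p\le n$, and $r\|X\|$ bounded by a small constant, we prove that no estimator has worst-case error of smaller order than $\min(1,\rho)$. We construct an estimator with this error whenever $r$ and $p/n$ are small. In the range $\sqrt p\ll nr^2\lesssim p\ll n$, the power can therefore be estimated consistently, but generically not by the binomial likelihood.

Section 2 recalls the estimator and the related literature, and Section 3 defines our estimator. The theorems are in Section 4, two examples are in Section 5, and Section 6 notes what remains open. Appendix A lists the conditions. Appendices B and C contain the proofs.

\section{Existing Methods}

For $\theta=(\lambda,\beta)$, let $\widehat F_\theta$ be the empirical distribution function of the residuals $Y_i^{(\lambda)}-X_i^T\beta$, and let $\widehat F^*_\theta$ be its truncation to $[n^{-2},1-n^{-2}]$. The estimator $\widehat\theta=(\widehat\lambda,\widehat\beta)$ of Li et al.\ (2021) is any maximizer of
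\[
\ell(\theta)=\sum_{i,j}\Big[I(Y_i\le Y_j)\log\widehat F^*_\theta(Y_j^{(\lambda)}-X_i^T\beta)+I(Y_i>Y_j)\log\big\{1-\widehat F^*_\theta(Y_j^{(\lambda)}-X_i^T\beta)\big\}\Big].
\]
We maximize over $\Lambda\times\mathcal B$, where $\Lambda$ is a compact interval and $\mathcal B\subseteq\RR^p$ is any set containing a ball of fixed radius about the origin.

The theories of Foster et al.\ (2001) and Linton et al.\ (2008) also concern a fixed distribution of the data. Klaassen et al.\ (2017) allow many covariates, but they identify the transformation by normality of the errors, so a weak signal does not destroy identification there. We know of no earlier minimax rate for the semiparametric Box--Cox power in terms of $p$ and $r$.

The closest results concern many weak instruments. In the linear instrumental variable model, two-stage least squares needs the concentration parameter to outgrow the number of instruments, whereas bias-corrected estimators need it only to outgrow the square root of that number (Chao and Swanson, 2005). Mikusheva and Sun (2022) proved that the square-root condition is necessary under normal errors, using sufficiency and rotation invariance. Han and Phillips (2006) showed that method-of-moments criteria converge to a signal term plus a noise term. The two-term form of \eqref{rate} appears in the asymptotic variances of Newey and Windmeijer (2009).

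These papers suggested our thresholds, but their results do not apply here. The criterion $\ell$ is discontinuous, has logarithmic singularities, and is maximized over a growing number of parameters. Moreover, the likelihood of \eqref{model} is neither Gaussian nor rotation invariant.

\section{Cross-Fitted Estimation of the Power}

At a wrong power, the variance of the transformed response changes monotonically with its mean. We estimate this trend in a way that keeps the fitting errors independent of each other.

\begin{enumerate}
\item[]{\bf Step 1.} Form four disjoint blocks of $m=\lfloor n/4\rfloor$ observations. For each $\lambda$ and $k=1,2,3$, let $(\widetilde\gamma_k(\lambda),\widetilde\beta_k(\lambda))$ be the least-squares fit of $Y^{(\lambda)}$ on $(1,X)$ in block $k$. If the fit is not unique, take the one of minimum norm.
\item[]{\bf Step 2.} For $i$ in block 4, put $R_{ki}(\lambda)=Y_i^{(\lambda)}-\widetilde\gamma_k(\lambda)-X_i^T\widetilde\beta_k(\lambda)$. With $\bar X$ the mean of the covariates in that block, compute
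\[
H(\lambda)=\frac1m\sum_{i\in\text{block }4}(X_i-\bar X)^T\widetilde\beta_1(\lambda)\,R_{2i}(\lambda)R_{3i}(\lambda).
\]
\item[]{\bf Step 3.} Let $\widetilde\lambda$ minimize $|H(\lambda)|$ over $\Lambda$.
\end{enumerate}

The procedure does not use $r$, the error distribution, or the distribution of $X$.

\begin{remark}
$H$ is a cross-fitted form of the heteroscedasticity statistic of Anscombe (1961). Ruppert and Aldershof (1989) studied transformations chosen to remove heteroscedasticity. Fitting each factor of a product on its own block follows Newey and Robins (2018).
\end{remark}

\section{Limit of the Binomial Likelihood Estimator and the Minimax Rate}

It is convenient to describe the error on the scale of the response. We write \eqref{model} as
\[
Y^{(\lambda_0)}=Y_0^{(\lambda_0)}+X^T\beta_0,
\]
where $Y_0$ is independent of $X$. We call the distribution function $G$ of $Y_0$ the baseline. When $G$ has a density $g$, define
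\[
W(y)=G(y)\{1-G(y)\},\qquad K(y,y')=G(y\wedge y')-G(y)G(y'),\qquad q_\lambda(y)=y^{1-\lambda}g(y).
\]
Thus $q_\lambda(y)$ is the density of $Y_0^{(\lambda)}$ at $y^{(\lambda)}$. With $A_\lambda=\int q_\lambda^2W^{-1}dG$, let
\[
D(\lambda)=\frac1{A_\lambda}\Big(\int\frac{q_\lambda q_{\lambda_0}}{W}\,dG\Big)^2,\qquad
\kappa(\lambda)=\frac1{A_\lambda}\iint K(y,y')\frac{q_\lambda(y)q_\lambda(y')}{W(y)W(y')}\,dG(y)\,dG(y').
\]

By the Cauchy--Schwarz inequality, $D$ has its unique maximum at $\lambda_0$. The function $\kappa$ does not involve $\lambda_0$. It is a Rayleigh quotient for the kernel of Anderson and Darling (1952). Since $\int K(y,y')\,dG(y')=W(y)/2$,
\begin{equation}\label{logistic}
\frac12-\kappa(\lambda)=\frac1{2A_\lambda}\iint K(y,y')\Big\{\frac{q_\lambda(y)}{W(y)}-\frac{q_\lambda(y')}{W(y')}\Big\}^2dG(y)\,dG(y').
\end{equation}
The right side vanishes exactly when $q_\lambda/W$ is constant, that is, when $Y_0^{(\lambda)}$ is logistic. In this sense a maximizer of $\kappa$ is a most nearly logistic power.

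\begin{theorem}\label{th1}
Assume Conditions 1--3 of Appendix A, with $G$ and $\lambda_0$ fixed. Let $p\to\infty$, $p/n\to0$, and $r\to0$, and put $\tau_n=nr^2/p$.
\begin{enumerate}
\item[(i)] If $\tau_n\to\tau<\infty$, the distance from $\widehat\lambda$ to the set of maximizers of $\tau D+\kappa$ over $\Lambda$ tends to zero in probability. If $\tau_n\to\infty$, then $\widehat\lambda\to\lambda_0$ in probability.
\item[(ii)] There is a finite set $\mathcal E$, depending only on $G$ and $\Lambda$, such that for $\lambda_0\notin\mathcal E$ the estimator $\widehat\lambda$ is consistent if and only if $\tau_n\to\infty$.
\item[(iii)] If $\lambda_0\notin\mathcal E$, $\tau_n\to\infty$, $\tau_n^3/p\to0$, and $\tau_n^{10}r\to0$, then, in probability,
\[
\tau_n(\widehat\lambda-\lambda_0)\to-\kappa'(\lambda_0)/D''(\lambda_0)\ne0 .
\]
\end{enumerate}
\end{theorem}

The next two results hold in finite samples. The lower bound applies even to estimators that know $G$, $r$, and the distribution of $X$.

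\begin{theorem}\label{th2}
Assume Conditions 1--4. Let $1\le p\le n$, $r>0$, and $r\|X\|\le s_0$ almost surely, where $s_0$ is the constant of Appendix A. There is $c>0$, depending only on $G$ and the constants in the conditions, such that every estimator $\check\lambda$ satisfies
\[
\sup_{\lambda_0\in\Lambda,\ \|\beta_0\|=r}E|\check\lambda-\lambda_0|\ge c\min(1,\rho).
\]
\end{theorem}

\begin{theorem}\label{th3}
Assume Conditions 1 and 2, and let $\var(Y_0)\ge v_0>0$. There are $c,C>0$, depending only on $v_0$ and the constants in those conditions, such that for $0<r\le c$ and $1\le p\le cn$,
\[
E|\widetilde\lambda-\lambda_0|\le C\min(1,\rho).
\]
\end{theorem}

Where both theorems apply, $\min(1,\rho)$ is the minimax rate over any class of baselines that has variances bounded below and contains one member satisfying Conditions 3 and 4. In the setting of Theorem \ref{th1}(iii), $\widehat\lambda$ is consistent, but its error exceeds $\rho$ by a factor of order $(p/\tau_n)^{1/2}\to\infty$.

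\section{Examples}

Let $X$ be uniform on $[-\sqrt3,\sqrt3]^p$, which satisfies Condition 2. Assume Conditions 1, 3, and 4, with $\lambda_0\notin\mathcal E$, $r\to0$, $p\to\infty$, and $p=o(n^{2/3})$. The last restriction makes $r\|X\|\to0$ whenever $nr^2=O(\sqrt p)$. The theorems then give three regimes.
\begin{center}
\begin{tabular}{ll}\hline
Signal & Conclusion\\\hline
$nr^2=O(\sqrt p)$ & no estimator is uniformly consistent\\
$nr^2/\sqrt p\to\infty$ and $nr^2=O(p)$ & $\widetilde\lambda$ is consistent and $\widehat\lambda$ is not\\
$nr^2/p\to\infty$ & both estimators are consistent\\\hline
\end{tabular}
\end{center}

The following examples use the same design and $\beta_0=(r,0,\ldots,0)^T$, so only one covariate is relevant. In the first, the binomial likelihood recommends a nearly logarithmic transformation whatever the truth may be.

\begin{corollary}\label{cor1}
Let $\Lambda=[-2,2]$, $p=\lfloor n^{1/2}\rfloor$, and $r=n^{-1/3}$. With $U$ uniform on $(0,1)$, let
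\[
\log Y_0=\frac14\int_{1/2}^U\{v(1-v)\}^{-\nu}dv .
\]
For each $\eta>0$ there is $\nu\in(3/4,1)$ such that Conditions 1--4 hold for large $n$ and, for every $\lambda_0\in[-2,2]$,
\[
P(|\widehat\lambda|\le\eta)\to1,\qquad E|\widetilde\lambda-\lambda_0|=O(n^{-1/12}).
\]
\end{corollary}

The second example shows that the signal need not tend to zero.

\begin{corollary}\label{cor2}
Let $G$ satisfy Condition 3 and let $\lambda_0\in\Lambda\setminus\mathcal E$. There is $\eta>0$ such that, for every sufficiently small fixed $r>0$ and $p=\lfloor r^2n\rfloor$,
\[
\liminf_{n\to\infty}P(|\widehat\lambda-\lambda_0|>\eta)\ge0.99,\qquad E|\widetilde\lambda-\lambda_0|=O(n^{-1/2}).
\]
\end{corollary}

\section{Discussion}

Our results do not conflict with a theory for fixed $p$ and $\beta_0$. They show how far such a theory can be extended. With many weak covariates, $\widehat\lambda$ is governed by $nr^2/p$, which up to the error variance is the noncentrality per degree of freedom of the overall regression test. When this ratio stays bounded, the preference of the criterion for a logistic shape generically biases the selected power. Theorem \ref{th3} shows that the bias can be avoided, and Theorem \ref{th2} shows that, within its range, no further gain in rate is possible.

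Some questions remain. We have determined the minimax rate but not its constant. The lower bound requires the model to be defined for all coefficient vectors of norm at most $r$, which is why $r\|X\|$ is restricted. The exact order of $\widehat\lambda-\lambda_0$ in the consistent regime is established only in the window of Theorem \ref{th1}(iii). We have not treated unbounded responses or the estimator of Foster et al.\ (2001).

\section*{Appendix A: Regularity Conditions}

Fix a compact interval $\Lambda$ with nonempty interior, and constants $0<y_1<y_2$ and $K_0>0$. Put $\mathcal Y=[y_1/2,2y_2]$. Choose $s_0>0$ so small that, for $\lambda\in\Lambda$, $y\in\mathcal Y$, and $|s|\le s_0$, the equation $z^{(\lambda)}=y^{(\lambda)}+s$ has a solution $z=\phi_\lambda(y,s)\in[y/2,2y]$. This solution is smooth in $(\lambda,y,s)$.

\begin{itemize}
\item[]\underline{Condition 1}: $\lambda_0\in\Lambda$, and almost surely $Y_0\in[y_1,y_2]$ and $|X^T\beta_0|\le s_0$.
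\item[]\underline{Condition 2}: $EX=0$, $EXX^T=I_p$, and $E\exp\{(v^TX)^2/K_0^2\}\le2$ for all unit vectors $v$.
\item[]\underline{Condition 3}: $G$ has a density $g$ that is Lipschitz on $\RR$ and positive exactly on $(y_1,y_2)$.
\item[]\underline{Condition 4}: $g\in C^2(\RR)$ and $\int_{y_1}^{y_2}(g'^2+g''^2)/g<\infty$.
\end{itemize}

The distribution of $X$ and the vector $\beta_0$ may change with $n$. Under Condition 1, $Y\in\mathcal Y$ and $P(Y\le y\mid X)=G\{\phi_{\lambda_0}(y,-X^T\beta_0)\}$.

\section*{Appendix B: Proof of Theorem \ref{th1}}

Put $b=r+\sqrt{p/n}$, so that $b\to0$. Constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $p$, or $r$. All bounds are uniform in $\lambda\in\Lambda$, $y\in\mathcal Y$, and the stated range of $\beta$. We write $\PP_n$ for the average over $Z_i=(Y_i,X_i)$, and a prime on a random variable marks an independent copy. Expectations of suprema are outer expectations.

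We say that a uniformly bounded class of functions has \emph{dimension} $v$ if its $L_2(Q)$ covering number at radius $\eta\in(0,1)$ is at most $(C/\eta)^{Cv}$ for every probability measure $Q$. This property is preserved by sums and products. By Jensen's inequality it is also preserved by integrating out an argument. We use five known facts.

\begin{itemize}
\item[(F1)] For a class of dimension $p$ with $|f|\le B$ and $Ef^2\le\sigma^2\le B^2$,
\[
E\sup|\PP_nf-Ef|\lesssim\sigma\{p\log(C/\sigma)/n\}^{1/2}+Bp\log(C/\sigma)/n
\]
(Chernozhukov et al., 2014, Corollary 5.1).
\item[(F2)] For a fixed function $F$ and $f$ in a class of dimension 1, $E\sup|\PP_nFf-EFf|\lesssim\|F\|_2/\sqrt n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). If the $Ff$ are degenerate kernels of two arguments, then $E\sup|\sum_{i\ne k}(Ff)(Z_i,Z_k)|\lesssim n\|F\|_2$ (Nolan and Pollard, 1987, Theorem 6).
\item[(F3)] For bounded kernels, $E\sup|\sum_{i\ne k}h(Z_i,Z_k)|\lesssim E\sup|\sum_{i\ne k}h(Z_i,Z_k')|$ (de la Pe\~na, 1992, Theorem 1).
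\item[(F4)] The singular values of a $k\times p$ matrix with independent isotropic sub-Gaussian rows lie within $C\sqrt p+x$ of $\sqrt k$ with probability at least $1-2e^{-cx^2}$ (Vershynin, 2012, Theorem 5.39). In particular, $\|\PP_nXX^T-I_p\|=O_p(b)$.
\item[(F5)] If $F_n$ is the empirical version of a continuous distribution function $F$, then $\sup|F_n-F|/\{F(1-F)\}^{1/4}=O_p(n^{-1/2})$, uniformly in $F$ (Pyke and Shorack, 1968).
\end{itemize}

Let $\widehat G$ be the empirical distribution function of the responses. For a threshold $y$ and a parameter $\theta$, abbreviate
\begin{gather*}
t=y^{(\lambda)},\quad a=X^T\beta,\quad I=I(Y\le y),\quad u=\widehat G(y),\quad w=u(1-u),\quad q=q_\lambda(y),\\
\Delta=\widehat F_\theta(t-a)-u,\qquad \xi=I-P(Y\le y\mid X),\qquad \zeta=P(Y\le y\mid X)-u .
\end{gather*}
Let $w_j$ be the value of $w$ at $y=Y_j$. There are no ties almost surely, so the corresponding values of $u$ are $1/n,\ldots,1$.

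Condition 3 gives
\begin{equation}\label{cdf}
P(Y\le y\mid X)=G(y)-q_{\lambda_0}(y)X^T\beta_0+O\{(X^T\beta_0)^2\}.
\end{equation}
Hence $P(Y\le y)=G(y)+O(r^2)$, and (F5) yields $|u-G(y)|=O_p(1)\{bW(y)^{1/4}+b^{3/2}\}$. A Lipschitz density satisfies $g^2\lesssim\min(G,1-G)$. Using $|w-W|\le|u-G|$ and Young's inequality, we obtain
\begin{equation}\label{basic}
\|\widehat G-G\|_\infty=O_p(b),\qquad \PP_n|\zeta|=O_p(b),\qquad q^2\lesssim W(y)=O_p(1)(w+b^{4/3}).
\end{equation}

Let $P_i=\widehat F_\theta(t-a_i)$ if $I_i=1$, and $P_i=1-\widehat F_\theta(t-a_i)$ otherwise. Let $U_i\in\{u,1-u\}$ be the value of $P_i$ at $\beta=0$, which does not depend on $\lambda$. Define
\[
L_y(\theta)=\frac1n\sum_i\log(P_i/U_i),\qquad L(\theta)=\frac1n\sum_jL_{Y_j}(\theta).
\]
When $w>0$, we have $P_i/U_i=1+z_i$ with $z=(I-u)\Delta/w$.

\begin{lemma}\label{rank}
We have $P_i\ge1/n$. For every nonempty set $B$ of indices, $\sum_{i\in B}|\log(P_i/U_i)|\le4|B|\log(en/|B|)$.
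\end{lemma}
\begin{proof}
If $I_i=1$, then $t-a_i$ is at least the $i$th residual. Among such indices in $B$, the one with the $l$th smallest residual therefore has $P_i\ge l/n$. Likewise, among the indices in $B$ with $I_i=0$, the one with the $l$th largest residual has $P_i\ge l/n$. Thus $\sum_B\log(1/P_i)\le2\sum_{l\le|B|}\log(n/l)\le2|B|\log(en/|B|)$. The same argument applies to $U_i$.
\end{proof}

By Lemma \ref{rank}, truncation changes each term of $\ell$ by $O(n^{-2})$. Hence $\widehat\theta$ maximizes $L$ up to $O(n^{-2})$. Note also that $L(\lambda,0)=0$.

\begin{lemma}\label{vc}
The sets $\{(y,x):y^{(\lambda)}-x^T\beta\le t\}$, indexed by $(\lambda,\beta,t)\in\RR^{p+2}$, have Vapnik--Chervonenkis dimension $O(p)$.
\end{lemma}
\begin{proof}
Fix $N\ge p+2$ points $(y_i,x_i)$ and put $B=\{eN/(p+2)\}^{p+2}$. For fixed $\lambda$, Sauer's lemma allows at most $B$ subsets to be cut out. By Motzkin's transposition theorem, which subsets are cut out depends only on the signs of $\sum_ic_iy_i^{(\lambda)}$, where $c$ ranges over the minimal linear dependencies among the vectors $(1,x_i)$. Up to scaling there are at most $B$ such $c$, each with at most $p+2$ nonzero entries and with $\sum_ic_i=0$.

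The exponential sum $\sum_ic_iy_i^\lambda=\lambda\sum_ic_iy_i^{(\lambda)}$ either vanishes identically or has at most $p+1$ real zeros. The $\lambda$-axis thus splits into at most $(2p+3)B$ pieces on which all the signs are constant. Altogether at most $(2p+3)B^2$ subsets are cut out, and this is less than $2^N$ when $N\ge Cp$.
\end{proof}

The functions $I$ and $P(Y\le y\mid X)$ are monotone in $y$, so the $\xi$ form a class of dimension 1. Every class to which we apply (F1) is built, by sums, products, and integration, from $\xi$, bounded constants, bounded truncations of $a$, indicators of half-spaces, and the indicators in Lemma \ref{vc}, possibly with $X'-X$ in place of $x$. Each such class has dimension $p$.

\subsection*{Step 1: A preliminary bound for $\widehat\beta$}

We show that
\begin{equation}\label{prelim}
\min(\|\widehat\beta\|,1)^2=O_p\{b\log(1/b)\}.
\end{equation}
In this step $\beta$ ranges over $\RR^p$. The inequality $\log x\le x-1-(\sqrt x-1)^2$ gives
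\[
L_y(\theta)\le w^{-1}\PP_n(I-u)\Delta-\tfrac14\PP_n\Delta^2\qquad(w>0).
\]
Let $F_\theta$ be the distribution function of $Y^{(\lambda)}-a$. By (F1), $\|\widehat F_\theta-F_\theta\|_\infty=O_p(b)$. Since $\PP_n(I-u)=0$ and $E(\xi\mid X)=0$, (F1) and \eqref{basic} give
\begin{align*}
\PP_n(I-u)\Delta&=\PP_n(\xi+\zeta)F_\theta(t-a)+O_p(b)=O_p(b),\\
\PP_n\Delta^2&\ge\var F_\theta(t-a)-O_p(b),
\end{align*}
where the variance is over $a$. The thresholds with $w_j<b$ form a fraction $O(b)$ of the total, and $L_y\le\log2$ always. Summing over thresholds and using convexity of the variance, we get
\begin{equation}\label{global}
L(\theta)\le O_p\{b\log(1/b)\}-\frac14\var\int F_\theta(y^{(\lambda)}-a)\,d\widehat G(y).
\end{equation}

The integrand is monotone in $y$, so replacing $\widehat G$ by $G$ changes the integral by $O_p(b)$. Let $\Psi$ be the distribution function of the difference of two independent copies of $Y_0^{(\lambda)}$. Because $Y_0^{(\lambda)}$ has a bounded density and $E|Y^{(\lambda)}-Y_0^{(\lambda)}|\lesssim r$, the integral equals $\psi(a)+O_p(b)$, where $\psi(a)=E\{\Psi(a'-a)\mid a\}$.

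The function $\Psi-1/2$ is odd. Partitioning the bounded range of $Y_0^{(\lambda)}$ into intervals of length $x$ shows that $\Psi(x)-1/2\gtrsim\min(x,1)$ for $x>0$. By symmetry in $(a,a')$ and the Paley--Zygmund inequality,
\[
-E\{a\psi(a)\}=\tfrac12E\big[(a'-a)\{\Psi(a'-a)-\tfrac12\}\big]\gtrsim\|\beta\|\min(\|\beta\|,1).
\]
Hence $\var\psi(a)\gtrsim\min(\|\beta\|,1)^2$. Since $L(\widehat\theta)\ge-O(n^{-2})$, \eqref{global} implies \eqref{prelim}.

\subsection*{Step 2: Quadratic expansion of the criterion}

Let $d=b^\alpha$ for a fixed $\alpha\in[1/3,1]$. Define $M(y)=-\PP_nX(I-u)$ and
\[
\omega_j=I(w_j\ge d^{6/5})\frac{q_\lambda(Y_j)}{w_j},\qquad S_\lambda=\frac1n\sum_j\omega_jM(Y_j),\qquad \widehat A_\lambda=\frac1n\sum_j\omega_jq_\lambda(Y_j).
\]

\begin{lemma}\label{quad}
Uniformly in $\lambda\in\Lambda$ and $\|\beta\|\le d$,
\[
L(\theta)=\beta^TS_\lambda-\tfrac12\widehat A_\lambda\|\beta\|^2+O_p(d^{7/3}).
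\]
\end{lemma}
\begin{proof}
Write $\tO$ for a uniform $O_p$ bound up to a power of $\log(1/d)$. Let $J=I(|a|\le d^{4/5})$.

\emph{Large fitted values.} Take $k=\lceil nd^2\rceil\ge p$. By (F4) and a union bound over the subsets of size $k$, any $k$ of the $a_i^2$ sum to at most $Cnd^4\log(1/d)$, with probability tending to one. This is less than $kd^{8/5}$, so fewer than $k$ indices have $J_i=0$. Therefore $\PP_n(1-J)a^2=\tO(d^4)$, and
\begin{equation}\label{bad}
\PP_n(1-J)=\tO(d^{12/5}),\quad \PP_n(1-J)|a|=\tO(d^{16/5}),\quad \PP_nJa^2=\|\beta\|^2+\tO(d^3).
\end{equation}

\emph{Linearization of $\Delta$.} We have $\Delta=n^{-1}\sum_k\delta(X,Z_k)$, where
\[
\delta(X,Z')=I(Y'^{(\lambda)}\le t+a'-a)-I(Y'^{(\lambda)}\le t).
\]
The conditional density of $Y^{(\lambda)}$ given $X^T\beta_0=s$ is bounded, and it is Lipschitz jointly in its argument and in $s$. At $(t,0)$ it equals $q$. Thus, when $J=1$,
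\[
E(\delta\mid X)=-qa+O(d^{8/5}),\qquad E(\delta^2\mid X)\lesssim d^{4/5}.
\]
Regard $R=J(\Delta+qa)$ as a function of $X$. Applying (F1) to $\delta$, with $a$ as an additional index, gives
\begin{equation}\label{rem}
E\sup|R|\lesssim d^{7/5}\log(1/d),
\end{equation}
where the supremum also runs over all values of $X$.

\emph{Two cross terms.} We claim that
\begin{equation}\label{cross}
\PP_n(I-u)R=\tO(d^{12/5}),\qquad \PP_n(I-u)Ja^2=\tO(d^{13/5}).
\end{equation}
Split $I-u=\xi+\zeta$. The terms with $\zeta$ are bounded by \eqref{basic} and \eqref{rem}. The term $\PP_n\xi Ja^2$ is bounded by (F1) with $\sigma=B=d^{8/5}$. The remaining term is
\[
\PP_n\xi R=n^{-2}\sum_{i,k}h(Z_i,Z_k),\qquad h(Z,Z')=\xi J\{\delta(X,Z')+qa\}.
\]
Since $\delta(X_i,Z_i)=0$ and $1/n\le d^2$, the diagonal contributes $O(d^{14/5})$.

By (F3), it suffices to bound the expected supremum of $\PP_n\xi R'-n^{-2}\sum_ih(Z_i,Z_i')$, where $R'$ is computed from an independent sample. The last sum is centered, so it contributes $O(d/n)$ by (F1). Given the independent sample, the functions $\xi R'$ are centered and form a class of dimension $p$. Apply (F1) with $\sigma=B=\max(\sup|R'|,d^2)$. The resulting bound is $O\{Bd\log(1/d)\}$. Taking expectations and using \eqref{rem} proves \eqref{cross}.

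\emph{Thresholds with $w\ge d^{6/5}$.} Here $q=O_p(w^{1/2})$ by \eqref{basic}. We have $Jz=(I-u)(R-qJa)/w$, so
\[
\max_i|J_iz_i|=\tO(d^{4/5}w^{-1/2})=\tO(d^{1/5}).
\]
By \eqref{bad} and \eqref{cross},
\[
\PP_nJz=(q/w)\beta^TM(y)+\tO(d^{12/5}/w).
\]
The identity $(I-u)^2=w+(1-2u)(I-u)$ gives $\PP_n(I-u)^2=w$ and $\PP_n(I-u)^2Ja^2=w\|\beta\|^2+\tO(d^{13/5})$. The Cauchy--Schwarz inequality gives $\PP_n(I-u)^2|a|=O_p(w^{1/2}d)$. Expanding $(R-qJa)^2$ and using \eqref{rem}, we find
\[
\PP_nJz^2=q^2\|\beta\|^2/w+\tO(d^{12/5}/w).
\]
It follows that $\PP_nJ|z|^3=\tO(d^{12/5}/w)$. By Lemma \ref{rank} and \eqref{bad}, the indices with $J_i=0$ contribute $\tO(d^{12/5})$ to $L_y$. A Taylor expansion of $\log(1+z)$ now yields
\begin{equation}\label{central}
L_y(\theta)=\frac qw\beta^TM(y)-\frac{q^2}{2w}\|\beta\|^2+\tO(d^{12/5}/w).
\end{equation}

\emph{Thresholds with $w<d^{6/5}$.} Suppose that $u\le2d^{6/5}$; the case $1-u\le2d^{6/5}$ is symmetric. By Lemma \ref{rank}, the indices with $I_i=1$ or $J_i=0$ contribute $\tO(d^{6/5})$ to $L_y$. For the other indices, $P_i/U_i-1=-\Delta_i/(1-u)=\tO(d^{7/5})$, by \eqref{rem} and $q=O_p(d^{3/5})$. These thresholds form a fraction $O(d^{6/5})$ of the total, so they contribute $\tO(d^{12/5})$ to $L$.

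Finally, sum \eqref{central} over the remaining thresholds. Since $n^{-1}\sum_{w_j\ge d^{6/5}}w_j^{-1}\lesssim\log(1/d)$ and $12/5>7/3$, the lemma follows.
\end{proof}

\subsection*{Step 3: The signal and overfitting terms}

\begin{lemma}\label{prof}
Uniformly in $\lambda\in\Lambda$, we have $\widehat A_\lambda=A_\lambda+O_p(b^{1/5})$ and
\[
\|S_\lambda\|^2/\widehat A_\lambda=r^2D(\lambda)+(p/n)\kappa(\lambda)+O_p(b^{11/5}+b/\sqrt n).
\]
\end{lemma}
\begin{proof}
Write $\xi_y$ for $\xi$ at the threshold $y$, and let $N(y)=\PP_nX\xi_y$. By \eqref{cdf}, \eqref{basic}, (F4), and $\|\PP_nX\|=O_p(b)$,
\[
\|M(y)-q_{\lambda_0}(y)\beta_0+N(y)\|=O_p(b^2).
\]
By (F2), $\beta_0^TN(y)=O_p(r/\sqrt n)$. The off-diagonal part of $N(y)^TN(y')$ has a degenerate kernel, and $E(X^TX')^2=p$. This part is therefore $O_p(\sqrt p/n)$ by (F2).

For the diagonal part, note that $E(\xi_y\xi_{y'}\mid X)=K(y,y')+O(|X^T\beta_0|)$ and $E\|X\|^4\lesssim p^2$. By (F2) again, it equals $(p/n)\{K(y,y')+O_p(b)\}$. Hence
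\begin{equation}\label{MM}
M(y)^TM(y')=r^2q_{\lambda_0}(y)q_{\lambda_0}(y')+(p/n)K(y,y')+O_p(b^3+b/\sqrt n).
\end{equation}

Next, uniformly over functions $f$ on $\mathcal Y$ with bounded supremum and Lipschitz norms,
\begin{equation}\label{weights}
\frac1n\sum_j\omega_jf(Y_j)=\int\frac{q_\lambda f}{W}\,dG+O_p(b^{1/5}).
\end{equation}
To prove this, put $\eta=b^{2/5}\ge d^{6/5}$ and replace $\omega_j$ by $q_\lambda(Y_j)/\max\{W(Y_j),\eta\}$. By \eqref{basic}, the thresholds with $w_j<2\eta$ contribute $O_p(\eta^{1/2})$ under either weight. At the other thresholds the two weights differ by $O_p(b/\eta^2)$. The new summand is $O(\eta^{-2})$-Lipschitz, so replacing $\widehat G$ by $G$ costs $O_p(b/\eta^2)$. Removing the truncation of $W$ from the integral costs $O(\eta^{1/2})$. This proves \eqref{weights}.

The choice $f=q_\lambda$ gives the claim for $\widehat A_\lambda$, and $A_\lambda$ is bounded away from zero on $\Lambda$. For $\|S_\lambda\|^2$, insert \eqref{MM} into the double sum over thresholds and apply \eqref{weights} in each argument.
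\end{proof}

\subsection*{Step 4: The limit of $\widehat\lambda$}

Suppose that $\|\widehat\beta\|\le d=b^\alpha$ with probability tending to one. By Lemma \ref{prof}, $\|S_\lambda\|=O_p(b)$ and $\widehat A_\lambda$ is bounded away from zero. Lemma \ref{quad} and $L(\widehat\theta)\ge-O(n^{-2})$ then give $\|\widehat\beta\|=O_p(b+d^{7/6})$. By \eqref{prelim} we may start from $\alpha=1/3$, and finitely many repetitions reach $\alpha=19/20$.

For this last choice, $d^{7/3}\le b^{11/5}$. Moreover, with probability tending to one, all the points $S_\lambda/\widehat A_\lambda$ lie in $\mathcal B$ and have norm at most $d$. Comparing $\widehat\theta$ with $(\lambda,S_\lambda/\widehat A_\lambda)$ in Lemma \ref{quad} and applying Lemma \ref{prof}, we obtain
\begin{equation}\label{nearmax}
r^2D(\widehat\lambda)+\frac pn\kappa(\widehat\lambda)\ge\max_{\Lambda}\Big(r^2D+\frac pn\kappa\Big)-O_p(b^{11/5}+b/\sqrt n).
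\end{equation}
The error is $o_p(b^2)$, because $b/\sqrt n\le b^2/\sqrt p$. Part (i) follows from the continuity of $D$ and $\kappa$.

For part (ii), note that $D$ and $\kappa$ are positive and real analytic on $\RR$. Since $K(y,y')^2\le W(y)W(y')$, the kernel $K$ defines a Hilbert--Schmidt operator on $L_2(dG/W)$. As $\lambda\to-\infty$, the unit vectors $q_\lambda/A_\lambda^{1/2}$ concentrate near $y_2$ and so tend weakly to zero. Hence $\kappa(\lambda)\to0$, and $\kappa$ is not constant.

Let $\mathcal E$ consist of the endpoints of $\Lambda$ and the finitely many zeros of $\kappa'$ in $\Lambda$. If $\lambda_0\notin\mathcal E$, then $(\tau D+\kappa)'(\lambda_0)=\kappa'(\lambda_0)\ne0$ for every finite $\tau$. Thus $\lambda_0$ lies outside the closed set of maximizers. If $\tau_n\not\to\infty$, part (i) applied along a convergent subsequence shows that $\widehat\lambda$ is inconsistent.

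For part (iii), differentiation gives $D''(\lambda_0)=-2A_{\lambda_0}\var_*(\log y)<0$, where $\var_*$ refers to the probability measure proportional to $q_{\lambda_0}^2W^{-1}dG$. For large $n$, the function $D+\kappa/\tau_n$ is therefore uniformly strongly concave near $\lambda_0$. Its maximizer $\lambda_n$ satisfies $\tau_n(\lambda_n-\lambda_0)\to-\kappa'(\lambda_0)/D''(\lambda_0)$. Dividing \eqref{nearmax} by $r^2$ and using part (i), we get
\[
|\widehat\lambda-\lambda_n|^2=O_p\{r^{1/5}+(\tau_np)^{-1/2}\}=o_p(\tau_n^{-2}).
\]
This proves part (iii). \qed

\section*{Appendix C: Proofs of the Remaining Results}

\subsection*{Proof of Theorem \ref{th2}}

We average the likelihood over a sphere of coefficient vectors and bound its derivative in $\lambda$. The dependence on $p$ comes from an integration by parts in the manner of Stein (1981).

Given $X^T\beta=s$, the response has density $g_{\lambda,s}(y)=g(z)\partial_yz$ on $\mathcal Y$, where $z=\phi_\lambda(y,-s)$. At $s=0$ we have $z=y$ for all $\lambda$. Hence $\partial_\lambda z=s\vartheta$ for a smooth function $\vartheta(\lambda,y,s)$, and
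\[
\partial_\lambda g_{\lambda,s}=s\,k_{\lambda,s},\qquad k_{\lambda,s}=\partial_y\{g(z)\vartheta\}.
\]
The three functions $k_{\lambda,s}$, $\partial_sg_{\lambda,s}$, and $\partial_sk_{\lambda,s}$ integrate to zero in $y$. They are bounded by a multiple of $(g+|g'|+|g''|)(z)$, and so they vanish where $g_{\lambda,s}$ does. Denote their ratios to $g_{\lambda,s}$ by $\chi$, $\sigma$, and $\upsilon$, respectively. By Condition 4, each ratio has conditional mean zero and bounded conditional variance given $X$.

Let $\Pi_{\lambda,\beta}=\prod_ig_{\lambda,X_i^T\beta}(Y_i)$. We take $L_1$ norms with respect to Lebesgue measure for the responses and the true distribution for the covariates. For $\|\beta\|\le r$,
\[
\partial_\lambda\Pi_{\lambda,\beta}=\beta^TV(\beta),\qquad V(\beta)=\sum_iX_ik_{\lambda,X_i^T\beta}(Y_i)\prod_{j\ne i}g_{\lambda,X_j^T\beta}(Y_j).
\]
The vector field $V$ is continuously differentiable in $\beta$, and
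\[
\beta^TV=\Pi_{\lambda,\beta}\sum_iX_i^T\beta\,\chi_i,\qquad
\operatorname{div}V=\Pi_{\lambda,\beta}\Big\{\sum_i\|X_i\|^2\upsilon_i+\sum_{i\ne j}X_i^TX_j\,\chi_i\sigma_j\Big\}.
\]
In these sums, terms with different sets of indices are orthogonal. Bounding first moments by second moments gives
\[
\|\beta^TV\|_1\lesssim r\sqrt n,\qquad \|\operatorname{div}V\|_1\lesssim p\sqrt n+n\sqrt p\lesssim n\sqrt p .
\]

Let $\bar\Pi_\lambda$ be the average of $\Pi_{\lambda,\beta}$ over the sphere $\|\beta\|=r$. By the divergence theorem, the average of $\beta^TV$ over this sphere is $r^2/p$ times the average of $\operatorname{div}V$ over the ball. Therefore
\[
\|\partial_\lambda\bar\Pi_\lambda\|_1\lesssim\min(r\sqrt n,\ nr^2/\sqrt p)\le2/\rho .
\]
Choose $\lambda,\lambda'\in\Lambda$ at distance $\delta=c\min(1,\rho)$, with $c$ so small that $\|\bar\Pi_\lambda-\bar\Pi_{\lambda'}\|_1\le1$. The risks of $\check\lambda$ under the two mixtures sum to at least $\delta\int\min(\bar\Pi_\lambda,\bar\Pi_{\lambda'})\ge\delta/2$. The supremum in the theorem is thus at least $\delta/4$. \qed

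\subsection*{Proof of Theorem \ref{th3}}

Write $X^*=(1,X^T)^T$, and let $\mathcal F$ be generated by the covariates in blocks 1--3. Let $\Omega\in\mathcal F$ be the event that, in each of these blocks, the average of $X^*X^{*T}$ is at least $I_{p+1}/2$ and the average of $(X^T\beta_0)^4$ is at most $Cr^4$. By (F4) and Chebyshev's inequality, $P(\Omega^c)\lesssim1/n\le\rho$. We argue on $\Omega$, conditionally on $\mathcal F$. There, the norm of any least-squares coefficient vector is at most $\sqrt2$ times the root mean square of the regressand.

\emph{Fluctuation of $H$.} Replace $y^{(\lambda)}$ in $\widetilde\beta_1$, $R_2$, and $R_3$ by three functions $f_1,f_2,f_3$, each of norm at most one in $C^1(\mathcal Y)$. Let $\widetilde\alpha_k=(\widetilde\gamma_k,\widetilde\beta_k)$, and let $\bar\alpha_k=(\bar\gamma_k,\bar\beta_k)$ be its conditional mean. The $\widetilde\alpha_k$ are conditionally independent, have norm at most $\sqrt2$, and have covariance at most $2I_{p+1}/m$. Since $|f_k(Y)-f_k(Y_0)|\lesssim|X^T\beta_0|$,
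\begin{equation}\label{ls}
\|\bar\alpha_k-(Ef_k(Y_0),0)\|\lesssim r,\qquad E(\|\widetilde\beta_1\|^2\mid\mathcal F)\lesssim r^2+p/n .
\end{equation}
For a new observation $(Y,X)$, define
\[
\mathcal H(\beta,\alpha_2,\alpha_3)=E\big[X^T\beta\,\{f_2(Y)-X^{*T}\alpha_2\}\{f_3(Y)-X^{*T}\alpha_3\}\big],\qquad h=\mathcal H(\bar\beta_1,\bar\alpha_2,\bar\alpha_3).
\]

We pass from $H$ to $h$ one block at a time.
\begin{itemize}
\item Given blocks 1--3, Condition 2 bounds the mean of $|H-\mathcal H(\widetilde\beta_1,\widetilde\alpha_2,\widetilde\alpha_3)|$ by $C\|\widetilde\beta_1\|/\sqrt n$. This includes the effect of centering at $\bar X$.
\item The function $\mathcal H$ is affine in each of $\alpha_2$ and $\alpha_3$, with gradient of norm $O(\|\widetilde\beta_1\|)$. By conditional independence and the covariance bound, replacing $\widetilde\alpha_3$ and then $\widetilde\alpha_2$ by their means also costs $O(\|\widetilde\beta_1\|/\sqrt n)$ in mean.
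\item By \eqref{ls}, $f_k(Y)-X^{*T}\bar\alpha_k$ is within $O(r)$ in $L_4$ of a bounded function of $Y_0$, which is independent of $X$. The gradient of $\mathcal H(\cdot,\bar\alpha_2,\bar\alpha_3)$ therefore has norm $O(r)$, and replacing $\widetilde\beta_1$ by $\bar\beta_1$ costs $O(r/\sqrt n)$.
\end{itemize}
In total, $E(|H-h|\mid\mathcal F)\lesssim r/\sqrt n+\sqrt p/n=r^2\rho$.

Both $H$ and $h$ are trilinear in $(f_1,f_2,f_3)$. The series $y^{(\lambda)}=\sum_{l\ge1}\lambda^{l-1}(\log y)^l/l!$ converges absolutely in $C^1(\mathcal Y)$, even with $\lambda$ replaced by $\max_\Lambda|\lambda|$. Applying the bound term by term gives
\begin{equation}\label{supH}
E\Big\{\sup_\Lambda|H(\lambda)-h(\lambda)|\ \Big|\ \mathcal F\Big\}\lesssim r^2\rho,
\end{equation}
where $h(\lambda)$ corresponds to $f_1=f_2=f_3=y^{(\lambda)}$.

\emph{Size of $h$.} Put $\delta=|\lambda-\lambda_0|$. Let $\mu(s)$ and $v(s)$ be the mean and variance of $\phi_{\lambda_0}(Y_0,s)^{(\lambda)}$. They are smooth in $(\lambda,s)$, with derivatives bounded uniformly in $G$. At $\lambda=\lambda_0$, $\mu$ is affine and $v$ is constant. Hence $|\mu''|+|v'|+|v''|\lesssim\delta$, and on $\Omega$ we have $\|\bar\alpha_k-(\mu(0),\mu'(0)\beta_0)\|\lesssim\delta r^2$. Consequently
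\[
h(\lambda)=E\{X^T\bar\beta_1\,v(X^T\beta_0)\}+O(\delta^2r^5)=\mu'(0)v'(0)r^2+O(\delta r^3).
\]
Here
\[
\mu'(0)=EY_0^{\lambda-\lambda_0}\gtrsim1,\qquad v'(0)=2(\lambda-\lambda_0)\cov\big(Y_0^{(\lambda)},Y_0^{(\lambda-\lambda_0)}\big).
\]
Both transformations in the covariance have derivatives bounded below on $[y_1,y_2]$, so the covariance is at least a multiple of $v_0$. Thus $h(\lambda_0)=0$, and $|h(\lambda)|\gtrsim r^2\delta$ when $r$ is small.

By the definition of $\widetilde\lambda$, we have $|h(\widetilde\lambda)|\le2\sup_\Lambda|H-h|$. The theorem follows from \eqref{supH}, the bound on $P(\Omega^c)$, and the boundedness of $\Lambda$. \qed

\subsection*{Proofs of Corollaries \ref{cor1} and \ref{cor2}}

In both corollaries the claim for $\widetilde\lambda$ follows from Theorem \ref{th3}.

For Corollary \ref{cor1}, let $3/4<\nu<1$. Then $\log Y_0$ is bounded. At its $u$-quantile, with $W=u(1-u)$, its density $f$ satisfies $f=4W^\nu$, $|f'|\lesssim W^{2\nu-1}$, and $|f''|\lesssim W^{3\nu-2}$. All three vanish at the endpoints, and $\int(f'^2+f''^2)/f\lesssim\int_0^1W^{4\nu-4}du<\infty$. Conditions 3 and 4 follow.

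Now let $(\nu,\lambda)$ range over $[3/4,1]\times[-2,2]$. At the $u$-quantile $y$ of $Y_0$ we have $q_\lambda=4W^\nu y^{-\lambda}$ and $|\log y|\le\frac14|\log\{u/(1-u)\}|$. Hence $q_\lambda^2/W\le16W^{-1/2}$, which is integrable in $u$. Together with $K(y,y')^2\le W(y)W(y')$, dominated convergence shows that $\kappa$ is jointly continuous in $(\nu,\lambda)$. At $\nu=1$, the ratio $q_\lambda/W=4y^{-\lambda}$ is constant only for $\lambda=0$, so \eqref{logistic} makes zero the unique maximizer. For $\nu$ close to one, all maximizers therefore lie in $[-\eta/2,\eta/2]$. Since $\tau_n\to0$, Theorem \ref{th1}(i) gives the claim.

For Corollary \ref{cor2}, let $2\eta>0$ be the distance from $\lambda_0$ to the maximizers of $D+\kappa$. If the claim failed, there would be $r_k\to0$ and increasing $n_k\ge r_k^{-3}$ along which $P(|\widehat\lambda-\lambda_0|>\eta)<0.99$. Along this sequence $p\to\infty$, $p/n\to0$, and $\tau_n\to1$. This contradicts Theorem \ref{th1}(i). \qed

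\bigskip
\centerline{\sc References}
\begin{description}
\item Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. {\it Annals of Mathematical Statistics}, 23, 193--212.
\item Anscombe, F. J. (1961). Examination of residuals. {\it Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 1--36.
\item Bickel, P. J. and Doksum, K. A. (1981). An analysis of transformations revisited. {\it Journal of the American Statistical Association}, 76, 296--311.
\item Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. {\it Journal of the Royal Statistical Society, Series B}, 26, 211--252.
\item Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. {\it Econometrica}, 73, 1673--1692.
\item Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. {\it Annals of Statistics}, 42, 1564--1597.
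\item de la Pe\~na, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. {\it Annals of Probability}, 20, 1877--1892.
\item Foster, A. M., Tian, L., and Wei, L. J. (2001). Estimation for the Box--Cox transformation model without assuming parametric error distribution. {\it Journal of the American Statistical Association}, 96, 1097--1101.
\item Han, C. and Phillips, P. C. B. (2006). GMM with many moment conditions. {\it Econometrica}, 74, 147--192.
\item Klaassen, S., Kueck, J., and Spindler, M. (2017). Transformation models in high-dimensions. arXiv:1712.07364.
\item Li, P., Yu, T., Chen, B., and Qin, J. (2021). Maximum profile binomial likelihood estimation for the semiparametric Box--Cox power transformation model. arXiv:2105.08677.
\item Linton, O., Sperlich, S., and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. {\it Annals of Statistics}, 36, 686--718.
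\item Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. {\it Review of Economic Studies}, 89, 2663--2686.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. {\it Econometrica}, 77, 687--719.
\item Nolan, D. and Pollard, D. (1987). U-processes: Rates of convergence. {\it Annals of Statistics}, 15, 780--799.
\item Pyke, R. and Shorack, G. R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff--Savage theorems. {\it Annals of Mathematical Statistics}, 39, 755--771.
\item Ruppert, D. and Aldershof, B. (1989). Transformations to symmetry and homoscedasticity. {\it Journal of the American Statistical Association}, 84, 437--446.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\it Annals of Statistics}, 9, 1135--1151.
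\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. New York: Springer.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In {\it Compressed Sensing: Theory and Applications}, 210--268. Cambridge: Cambridge University Press.
\end{description}

\end{document}
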